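# A Sharp Step-Size Bound for Halpern's Mean Subgradient Extragradient Method with Signed Weights

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study Halpern's mean subgradient extragradient method, with weights of either sign, for solvable monotone $L$-Lipschitz variational inequalities in a real Hilbert space. We attach a number $\kappa(A)$ to each weight matrix $A$ whose Green matrix satisfies a decay condition, called short memory. If the anchoring parameters tend to zero and have a divergent weighted sum, the iterates converge strongly for every step-size $\tau$ with $\tau L<\min\{1,\kappa(A)\}$. The bound is sharp over this class: for each $\tau L\in(0,1)$, convergence can fail with $\kappa(A)$ arbitrarily close to $\tau L$. For nonnegative averaging matrices, we weaken the H-concentrating hypothesis and prove that H-concentrating and concentrating matrices coincide.

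**Keywords:** signed weights; subgradient extragradient method; mean value iteration; variational inequalities; strong convergence

**MSC:** 47H05; 65K15; 90C33

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and $F:\mathcal H\to\mathcal H$. The variational inequality problem asks for $x^*\in C$ satisfying

$$\langle F(x^*),z-x^*\rangle\ge0\quad\text{for all } z\in C. \tag{1.1}$$

Its solution set is written $VIP(F,C)$.

Korpelevich's extragradient method [1] projects twice onto $C$ in each iteration. Censor et al. [2] showed that a half-space suffices for the second projection. One step of their subgradient extragradient method is the map $S$ given by

$$\begin{cases} y:=P_C(x-\tau F(x)),\\ T:=\{w\in\mathcal H:\langle x-\tau F(x)-y,w-y\rangle\le0\},\\ S(x):=P_T(x-\tau F(y)).\end{cases} \tag{1.2}$$

Suppose that (1.1) is solvable, $F$ is monotone and $L$-Lipschitz continuous, and $0<\tau L<1$. Then the iterates of $S$ converge weakly. Kraikaew and Saejung [3] added Halpern's anchor [4] and proved strong convergence of

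$$x_{k+1}:=\beta_kx_1+(1-\beta_k)S(x_k)$$

when $\beta_k\to0$ and $\sum_k\beta_k=\infty$.

A second line of work goes back to Mann [5], who applied the operator to a mean of the past iterates. Combettes and Pennanen [6] analyzed such means through concentrating matrices. Jaipranop and Saejung [7] introduced H-concentrating matrices for anchored iterations. Buakird et al. [8] joined the two lines in the method

$$\begin{cases}\overline x_k:=\sum_{j=1}^k\alpha_{k,j}x_j,\\ x_{k+1}:=\beta_kx_1+(1-\beta_k)S(\overline x_k).\end{cases} \tag{1.3}$$

Their main theorem [8, Theorem 3.4] states that $x_k\to P_{VIP(F,C)}(x_1)$ under the preceding hypotheses, provided that $A=[\alpha_{k,j}]$ is an H-concentrating averaging matrix. In particular, the weights must be nonnegative.

This excludes inertial extrapolation. Combettes and Glaudin [9] allow signed weights, but their general weak convergence theorem assumes the summability of a series formed from the unknown iterates. For one inertial term with nondecreasing coefficients, conditions on the parameters alone are known [10, 11]. In that setting, Thong and Hieu [12] obtained weak convergence for (1.2) with inertia below $\sqrt5-2$. Strongly convergent inertial methods based on other projection steps appear in [13, 14]. For linear maps, the exact stability regions of moving averages are found in [15].

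We prove strong convergence of (1.3) for signed, time-dependent weights that may involve the whole history, with no hypothesis on the iterates. For matrices with short memory (Definition 2.4) and suitable anchoring parameters, the step-size condition is

$$\tau L<\min\{1,\kappa(A)\}, \tag{1.4}$$

where $\kappa(A)$ is determined by $A$ alone. Our main result, Theorem 3.6, also contains [8, Theorem 3.4] and covers a range of cohypomonotone problems. Corollary 3.8 makes (1.4) explicit for multi-step inertia. Theorem 3.9 shows that (1.4) is sharp over the class of matrices with short memory, although a particular matrix may allow larger steps.

## 2. Preliminaries

This section fixes notation and develops the required facts about matrices. Background on monotone operators can be found in [16].

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $N_C$ for the normal cone of $C$, and $t^+=\max\{t,0\}$. We have $y=P_C(x)$ exactly when $x-y\in N_C(y)$, and

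$$\|P_C(x)-P_C(x')\|^2\le\langle x-x',P_C(x)-P_C(x')\rangle. \tag{2.1}$$

**Lemma 2.1.**

(i) [16, Chapters 20 and 21] Let $B:\mathcal H\to2^{\mathcal H}$ be monotone, with $B+\lambda\,\mathrm{Id}$ onto for some $\lambda>0$. Then $B$ is maximally monotone and $B(0)$ is closed and convex. Moreover, $p_k\to0$, $z_k\in B(p_k)$ and $z_k\rightharpoonup z$ imply $z\in B(0)$.

(ii) [17] Suppose that $0\le V_n\le(1-s_n)V_{n-1}+s_nb_n$ for large $n$, where $s_n\in[0,1]$ and $\sum_ns_n=\infty$. If $b\ge0$ and $\limsup_nb_n\le b$, then $\limsup_nV_n\le b$.

Part (ii) is the usual case $b=0$ applied to $(V_n-b)^+$.

A *mean matrix* is a real lower triangular matrix $A=[\alpha_{k,j}]_{k,j\ge1}$ whose rows sum to $1$. For any sequence we put $\overline x_k=\sum_j\alpha_{k,j}x_j$. A mean matrix is *regular* if $\sup_k\sum_j|\alpha_{k,j}|<\infty$ and every column tends to zero. By the Silverman–Toeplitz theorem [18], this holds exactly when $x_k\to0$ implies $\overline x_k\to0$ for real sequences. An *averaging matrix* is a nonnegative regular mean matrix.

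The *Green matrix* $G=[g_{n,k}]$ of $A$ is the lower triangular matrix defined by

$$g_{k,k}=1,\qquad g_{n+1,k}=\sum_{j=1}^n\alpha_{n,j}g_{j,k}\quad(n\ge k).$$

It inverts the map $(x_n)\mapsto(d_n)$, where $d_1=x_1$ and $d_n=x_n-\overline x_{n-1}$ for $n\ge2$:

$$x_n=\sum_{k=1}^ng_{n,k}d_k. \tag{2.2}$$

Its first column consists of ones. Conversely, every lower triangular $G$ with ones on the diagonal and in the first column arises in this way, from the mean matrix $\alpha_{n,j}=-(G^{-1})_{n+1,j}$, $j\le n$. If $A$ is averaging, then $0\le g_{n,k}\le1$.

Given $\{\beta_k\}\subset[0,1)$, we also define

$$q_1=1,\qquad q_{k+1}=(1-\beta_k)\overline q_k. \tag{2.3}$$

**Definition 2.2.** [6, 7] Let $A$ be averaging. Below, $\varphi_k,\eta_k\ge0$ and $\sum_k\eta_k<\infty$.

(i) $A$ is *concentrating* if the inequalities $\varphi_{k+1}\le\overline\varphi_k+\eta_k$ force $\{\varphi_k\}$ to converge.

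(ii) $A$ is *H-concentrating* if the inequalities $\varphi_{k+1}\le(1-\beta_k)\overline\varphi_k+\beta_kt_k+\eta_k$ force $\varphi_k\to0$ whenever $\beta_k\in[0,1]$, $\sum_k\beta_k=\infty$ and $\limsup_kt_k\le0$.

The Green matrix identifies exactly which matrices are admitted in [8].

**Proposition 2.3.** For an averaging matrix $A$, the following are equivalent.

(i) $A$ is H-concentrating.

(ii) $q_k\to0$ whenever $\beta_k\to0$ and $\sum_k\beta_k=\infty$.

(iii) $A$ is concentrating.

(iv) The limits $\pi_k=\lim_ng_{n,k}$ exist and $\liminf_k\pi_k>0$.

*Proof.* The implication (i)⇒(ii) is immediate.

(ii)⇒(iii). Suppose that $\{\varphi_k\}$ is as in Definition 2.2(i) and diverges. Then $\chi_k=\varphi_k-\sum_{j<k}\eta_j$ satisfies $\chi_{k+1}\le\overline\chi_k$, and it is bounded and divergent. Choose $c$ strictly between its lower and upper limits, and put $\psi_k=(\chi_k-c)^+$. This sequence satisfies $\psi_{k+1}\le\overline\psi_k$, vanishes infinitely often, and does not tend to zero.

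Choose $\{\beta_k\}$ as in (ii), supported on $\{k:\psi_{k+1}=0\}$. Then $\psi_{k+1}\le(1-\beta_k)\overline\psi_k$. Induction gives $\psi_k\le\psi_1q_k\to0$, a contradiction.

(iii)⇒(iv). Each column of $G$ satisfies the inequalities of Definition 2.2(i), so it converges. Suppose that $\liminf_k\pi_k=0$. Choose $2\le k_1<n_1<k_2<n_2<\cdots$ so that $g_{n,k_l}\le2^{-l-1}$ for all $n\ge n_l$. The sequence $\varphi_n=(1-\sum_lg_{n,k_l})^+$ satisfies $\varphi_{n+1}\le\overline\varphi_n$. Since $\varphi_{k_l}=0$ and $\varphi_{n_l}\ge1/2$, this contradicts (iii).

(iv)⇒(i). Take sequences as in Definition 2.2(ii), fix $\varepsilon>0$, and put $\psi_k=(\varphi_k-\varepsilon)^+$. After increasing finitely many $\eta_k$, we have

$$s_k:=\overline\psi_k+\eta_k-\psi_{k+1}\ge\beta_k\overline\psi_k\ge0\quad\text{for all }k.$$

By (2.2),

$$0\le\psi_n=\psi_1+\sum_{k<n}g_{n,k+1}(\eta_k-s_k).$$

Fatou's lemma gives $\sum_k\pi_{k+1}s_k<\infty$, and hence $\sum_ks_k<\infty$. By dominated convergence, $\psi_n$ has a limit $\ell$. Now $\overline\psi_k\to\ell$ and $\sum_k\beta_k\overline\psi_k<\infty$, so $\ell=0$. As $\varepsilon$ was arbitrary, $\varphi_k\to0$. ∎

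Jensen's inequality is unavailable for signed weights. A quadratic form will take its place.

**Definition 2.4.** A mean matrix $A$ has *short memory* if there are a bounded positive sequence $\{\pi_k\}$ and a positive sequence $\{\omega_l\}$ such that

$$|g_{n,k}-\pi_k|\le\sqrt{\pi_k}\,\omega_{n-k}\quad(n>k),\qquad\sum_{l\ge1}l\,\omega_l<\infty. \tag{2.4}$$

For a finitely supported real sequence $c$, put

$$Q(c)=\sum_n\pi_n(2-\pi_n)c_n^2+2\sum_{k<n}\pi_n(g_{n,k}-\pi_k)c_nc_k.$$

The *margin* $\kappa(A)$ is the supremum of all $\kappa$ for which there is an $m$ such that

$$Q(c)\ge\kappa\sum_n\pi_nc_n^2\quad\text{whenever }c_1=\dots=c_m=0. \tag{2.5}$$

By expansion in an orthonormal basis, (2.5) extends to $\mathcal H$-valued $c$, with inner products in place of products.

The identity matrix has $\pi_k=1$ and $\kappa(A)=1$. The Cesàro matrix $\alpha_{k,j}=1/k$ has $g_{n,k}=1/k$ for $n>k$. It therefore has short memory and margin $2$, but it is not H-concentrating. For one-step inertia, the numbers $\pi_k$ are the weights used by Attouch and Cabot [19].

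The next lemma is our main tool. The sequence $W_n$ in its proof adapts Willems's notion of available storage [20].

**Lemma 2.5.** Let $A$ have short memory and let $\kappa<\kappa(A)$. Let $\gamma_n\ge0$, $\gamma_n\to0$, $\sum_n\pi_n\gamma_n=\infty$ and $\limsup_nt_n\le0$. Let $\{x_n\}\subset\mathcal H$, and write $v_n=\overline x_{n-1}$ and $d_n=x_n-v_n$ for $n\ge2$. If

$$2\langle v_n,d_n\rangle+(2-\kappa)\|d_n\|^2\le\gamma_n(t_n-\|v_n\|^2) \tag{2.6}$$

for all large $n$, then $v_n\to0$.

*Proof.* Choose $\eta>0$ and $m\ge1$ so that (2.5) holds with constant $\kappa+2\eta$ and (2.6) holds for $n>m$. Put $d_1=x_1$, $E_k=\pi_k\|d_k\|^2$ and $\Omega_j=\sum_{l>j}\omega_l$. By (2.4), $\sum_{j\ge0}\Omega_j<\infty$. Define

$$z_n=\sum_{k\le n}\pi_kd_k,\qquad B_n=\sum_{k<n}\omega_{n-k}E_k,\qquad D_n=\sum_{k\le n}\Omega_{n-k}E_k.$$

Then

$$D_n-D_{n-1}=\Omega_0E_n-B_n,\qquad B_n\le D_{n-1}. \tag{2.7}$$

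For $l>n$, let $h_{l,n}=\sum_{k\le n}(g_{l,k}-\pi_k)d_k$. By (2.4) and the Cauchy–Schwarz inequality,

$$\|h_{l,n}\|^2\le\Omega_0\sum_{k\le n}\omega_{l-k}E_k. \tag{2.8}$$

In particular, (2.2) gives

$$v_n=z_{n-1}+h_{n,n-1},\qquad\|h_{n,n-1}\|^2\le\Omega_0B_n. \tag{2.9}$$

*Step 1: a Lyapunov sequence.* Set

$$J_n=2\pi_n\langle h_{n,n-1},d_n\rangle+(2-\pi_n-\kappa-\eta)E_n.$$

Multiplying (2.6) by $\pi_n$ and using (2.9), we obtain

$$\|z_n\|^2-\|z_{n-1}\|^2+J_n+\eta E_n\le\pi_n\gamma_n(t_n-\|v_n\|^2)\qquad(n>m). \tag{2.10}$$

For $N>n\ge m$, apply (2.5) to the block $d_{n+1},\dots,d_N$. With $\widehat\pi=\sup_l\pi_l$ and $K=\widehat\pi\,\Omega_0/\eta$, this and (2.8) yield

$$\sum_{l=n+1}^NJ_l\ge\sum_{l=n+1}^N\pi_l\big(\eta\|d_l\|^2+2\langle h_{l,n},d_l\rangle\big)\ge-\frac{\widehat\pi}{\eta}\sum_{l>n}\|h_{l,n}\|^2\ge-KD_n.$$

Consequently,

$$W_n:=\sup_{N\ge n}\Big(-\sum_{l=n+1}^NJ_l\Big)$$

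lies in $[0,KD_n]$, and $W_n-W_{n-1}\le J_n$ for $n>m$. Put $\lambda=\eta/\Omega_0$ and

$$V_n=\|z_n\|^2+W_n+\lambda D_n\qquad(n\ge m).$$

Then $V_n\ge\eta E_n$. By (2.7) and (2.10),

$$V_n\le V_{n-1}-\lambda B_n+\pi_n\gamma_n(t_n-\|v_n\|^2)\qquad(n>m). \tag{2.11}$$

*Step 2: control of the remote past.* Let $M_n=\max\{\eta E_1,\dots,\eta E_m,V_m,\dots,V_n\}$, so that $\eta E_k\le M_n$ for $k\le n$. Fix $\xi>0$, and choose $I\ge1$ with $(K+\lambda)\sum_{j\ge I}\Omega_j\le\xi\eta$. Splitting the sum that defines $D_{n-1}$ gives

$$D_{n-1}\le\Big(\max_{0\le j<I}\frac{\Omega_j}{\omega_{j+1}}\Big)B_n+\frac{\xi}{K+\lambda}M_{n-1}.$$

Together with (2.9), this provides a constant $K_\xi$ such that

$$V_{n-1}\le2\|v_n\|^2+K_\xi B_n+\xi M_{n-1}.$$

Let $s_n=\pi_n\gamma_n/2$. For large $n$ we have $s_n\le1$ and $s_nK_\xi\le\lambda$, so (2.11) implies

$$V_n\le(1-s_n)V_{n-1}+s_n(2t_n+\xi M_{n-1}). \tag{2.12}$$

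*Step 3: convergence.* With $\xi=1/2$, inequality (2.12) gives $V_n\le\max\{M_{n-1},4\sup_jt_j^+\}$ for large $n$. Hence $M:=\sup_nM_n$ is finite. For arbitrary $\xi>0$, Lemma 2.1(ii) now gives $\limsup_nV_n\le\xi M$. Thus $V_n\to0$, so $z_n\to0$ and $D_n\to0$. The conclusion follows from (2.7) and (2.9). ∎

## 3. A Mean Subgradient Extragradient Method with Signed Weights

We state the method with an arbitrary anchor and an arbitrary mean matrix.

---

**Algorithm 1: Halpern-MSEM with signed weights**

**Initialization:** Choose $x_1,a\in\mathcal H$, $\tau>0$, $\{\beta_k\}\subset[0,1)$ and a mean matrix $A$. Set $k=1$.

**Step 1:** Form

$$\overline x_k:=\sum_{j=1}^k\alpha_{k,j}x_j,\qquad y_k:=P_C(\overline x_k-\tau F(\overline x_k)).$$

**Step 2:** With $T_k:=\{w\in\mathcal H:\langle\overline x_k-\tau F(\overline x_k)-y_k,w-y_k\rangle\le0\}$, set

$$x_{k+1}:=\beta_ka+(1-\beta_k)P_{T_k}(\overline x_k-\tau F(y_k)).$$

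Increase $k$ by one and return to Step 1.

---

**Remark 3.1.** The update is $x_{k+1}=\beta_ka+(1-\beta_k)S(\overline x_k)$. For $a=x_1$ and an averaging matrix, it is the method of [8].

Write $\mathcal M=F+N_C$, so that $VIP(F,C)=\mathcal M^{-1}(0)$. Following [21], we call $\mathcal M$ *$\delta$-cohypomonotone* if

$$\langle p-p',y-y'\rangle\ge-\delta\|p-p'\|^2\quad\text{whenever }p\in\mathcal M(y),\ p'\in\mathcal M(y'). \tag{3.1}$$

The following assumption is in force in Lemmas 3.3–3.5.

**Assumption 3.2.** The set $VIP(F,C)$ is nonempty, $F$ is $L$-Lipschitz continuous, $\mu:=\tau L\in(0,1)$, and one of the following holds.

(M) $F$ is monotone. In this case put $\delta=0$ and $\nu=\mu$.

(C) $\mathcal M$ is $\delta$-cohypomonotone with $0\le\delta<\tau/(1+\mu)$. In this case put $\nu=\dfrac{2\mu}{1+\mu}+\dfrac{2\delta}{\tau}$.

In both cases (3.1) holds and $\nu<2$. We begin with an estimate for a single step.

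**Lemma 3.3.** Let $x\in\mathcal H$, let $y$ be as in (1.2), and put $r=x-S(x)$. Then $r\in\tau\mathcal M(y)$, $(1-\mu)\|x-y\|\le\|r\|$, and

$$2\langle x-u,r\rangle\ge(2-\nu)\|r\|^2\quad\text{for all }u\in VIP(F,C). \tag{3.2}$$

*Proof.* The vector $\mathbf n=x-\tau F(x)-y$ belongs to $N_C(y)$. Projection onto $T$ subtracts a nonnegative multiple of $\mathbf n$. Hence $r=\tau F(y)+\lambda\mathbf n$ for some $\lambda\ge0$, and so $r\in\tau\mathcal M(y)$.

Put $b=x-y$, $e=\tau(F(x)-F(y))$ and $f=S(x)-y=b-r$. Since $y=P_T(x-\tau F(x))$, inequality (2.1) for $T$ gives $\|f\|^2\le\langle e,f\rangle$. Therefore

$$\|f\|\le\mu\|b\|,\qquad\|f-e/2\|\le\|e\|/2\le\mu\|b\|/2. \tag{3.3}$$

The first inequality gives $(1-\mu)\|b\|\le\|r\|$.

In case (M), let $c=(1-\mu)/(2-\mu)$. As $\langle e,b\rangle\ge0$,

$$\|e/2-cb\|^2\le(\mu^2/4+c^2)\|b\|^2=(1-c-\mu/2)^2\|b\|^2,$$

where $1-c-\mu/2>0$. With (3.3), this yields

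$$\|f-cb\|\le(1-c)\|b\|. \tag{3.4}$$

In case (C), the first inequality in (3.3) gives (3.4) with $c=(1-\mu)/2$.

Substituting $f=b-r$ in (3.4) and squaring, we find $2\langle b,r\rangle\ge\|r\|^2/(1-c)$. By (3.1), $2\langle y-u,r\rangle\ge-(2\delta/\tau)\|r\|^2$. The sum of these inequalities is (3.2). ∎

In case (M), inequality (3.2) reads

$$\|S(x)-u\|^2\le\|x-u\|^2-(1-\tau L)\|x-S(x)\|^2.$$

The usual estimate [8, (3.7)] and the triangle inequality give only half of this constant. The full constant is needed to reach (1.4).

**Lemma 3.4.** The set $VIP(F,C)$ is closed and convex. If $w_k\rightharpoonup z$ and $w_k-S(w_k)\to0$, then $z\in VIP(F,C)$.

*Proof.* By (3.1), $B=\mathcal M^{-1}+\delta\,\mathrm{Id}$ is monotone, and $B(0)=VIP(F,C)$. For each $x\in\mathcal H$, the contraction $y\mapsto P_C(x-\tau F(y))$ has a fixed point $y$. Then $p=(x-y)/\tau$ belongs to $\mathcal M(y)$, so $x\in B(p)+(\tau-\delta)p$. Thus Lemma 2.1(i) applies to $B$.

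Now let $p_k=(w_k-S(w_k))/\tau$ and $y_k'=P_C(w_k-\tau F(w_k))$. Lemma 3.3 shows that $y_k'+\delta p_k\in B(p_k)$ and $y_k'+\delta p_k\rightharpoonup z$. Hence $z\in B(0)$. ∎

The next lemma accounts for the anchor. Its proof absorbs the residual into $t_k$, a familiar substitute for the two-case argument of Maingé [22].

**Lemma 3.5.** Let $\{x_k\}$ be generated by Algorithm 1 with $\beta_k\to0$. Let $u=P_{VIP(F,C)}(a)$ and $\nu<\kappa<2$. There is a real sequence $\{t_k\}$ with $\limsup_kt_k\le0$ such that, for large $k$,

$$2\langle\overline x_k-u,x_{k+1}-\overline x_k\rangle+(2-\kappa)\|x_{k+1}-\overline x_k\|^2\le\beta_k(t_k-\|\overline x_k-u\|^2). \tag{3.5}$$

*Proof.* Put $e=a-u$, $w_k=\overline x_k-u$, $r_k=\overline x_k-S(\overline x_k)$ and $c=(\kappa-\nu)/3$. Then

$$d_{k+1}=x_{k+1}-\overline x_k=\beta_k(e-w_k)-(1-\beta_k)r_k.$$

By (3.2) and Young's inequality, there is a constant $K$ such that

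$$\begin{aligned}2\langle w_k,d_{k+1}\rangle&\le2\beta_k\langle e,w_k\rangle-2\beta_k\|w_k\|^2-(1-\beta_k)(2-\nu)\|r_k\|^2,\\(2-\kappa)\|d_{k+1}\|^2&\le(2-\kappa+c)\|r_k\|^2+K\beta_k^2(\|e\|^2+\|w_k\|^2).\end{aligned}$$

For large $k$, we have $K\beta_k\le1/2$ and $(1-\beta_k)(2-\nu)\ge2-\kappa+2c$. Adding the two estimates gives (3.5), with $t_k=0$ if $\beta_k=0$, and otherwise

$$t_k=2\langle e,w_k\rangle-\tfrac12\|w_k\|^2+K\beta_k\|e\|^2-\frac{c\|r_k\|^2}{\beta_k}.$$

Suppose that $t_k\ge\varepsilon>0$ along a subsequence. The formula shows that, along it, $w_k$ is bounded and $r_k\to0$. Pass to a further subsequence with $\overline x_k\rightharpoonup z$. By Lemma 3.4, $z\in VIP(F,C)$. Thus $\varepsilon\le2\langle a-u,z-u\rangle\le0$, a contradiction. ∎

We can now prove the main theorem.

**Theorem 3.6.** Let Assumption 3.2 hold, and let $\{x_k\}$ be generated by Algorithm 1 with $\beta_k\to0$. Suppose that one of the following holds.

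(a) $A$ has short memory, $\nu<\kappa(A)$ and $\sum_k\pi_{k+1}\beta_k=\infty$.

(b) $A$ is averaging, $\nu<1$, and the sequence (2.3) satisfies $q_k\to0$.

Then $x_k\to P_{VIP(F,C)}(a)$. In particular, for monotone $F$ the step-size condition is $\tau L<\min\{1,\kappa(A)\}$ in (a) and $\tau L<1$ in (b).

*Proof.* Put $u=P_{VIP(F,C)}(a)$.

**Case (a).** Choose $\kappa$ with $\nu<\kappa<\min\{\kappa(A),2\}$. The rows of $A$ sum to $1$, so (3.5) is inequality (2.6) for the sequence $\{x_n-u\}$, with $n=k+1$ and $\gamma_n=\beta_{n-1}$. Lemma 2.5 gives $\overline x_k\to u$. By (3.2),

$$\|\overline x_k-S(\overline x_k)\|\le\frac{2}{2-\nu}\|\overline x_k-u\|\to0.$$

Hence $x_{k+1}=\beta_ka+(1-\beta_k)S(\overline x_k)\to u$.

**Case (b).** Let $\varphi_k=\|x_k-u\|^2$ and fix $\varepsilon>0$. By (3.5) with $\kappa=1$ and Jensen's inequality, there is an $m$ such that

$$\varphi_{k+1}\le(1-\beta_k)\overline\varphi_k+\beta_k\varepsilon\qquad(k\ge m).$$

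Since every $q_j$ is positive, we can choose $K$ with $\varphi_j\le\varepsilon+Kq_j$ for $j\le m$. By (2.3) and induction, this bound holds for all $j$. Therefore $\limsup_j\varphi_j\le\varepsilon$, and $\varepsilon$ was arbitrary. ∎

**Remark 3.7.**

(i) By Proposition 2.3, case (b) with $a=x_1$ contains [8, Theorem 3.4]. We have not used the proof given there. It infers $z\in VIP(F,C)$ from $\langle F(u),z-u\rangle\le0$, an implication that fails for $F=\mathrm{Id}$ and $C=\mathcal H$.

(ii) Every averaging matrix admits suitable anchoring parameters. Take $\beta_k=\overline q_k/(1+\overline q_k)$, so that $q_{k+1}=\beta_k$. Then $\ell=\limsup_kq_k$ satisfies $\ell\le\ell/(1+\ell)$, and so $\ell=0$.

(iii) With arbitrary anchors, the condition $q_k\to0$ is necessary. Indeed, $F=0$ and $C=\mathcal H$ give $x_k-a=q_k(x_1-a)$.

(iv) For Cesàro means, case (a) covers every $\delta<\tau/(1+\tau L)$, provided that $\beta_k\to0$ and $\sum_k\beta_k/k=\infty$. That damping helps extragradient methods on nonmonotone problems is known; see [23].

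We next specialize to the multi-step inertial rule

$$\overline x_k=x_k+\sum_{l=1}^s\theta_{k,l}(x_{k+1-l}-x_{k-l}),\qquad x_j:=x_1\ \text{ for } j\le0. \tag{3.6}$$

For real numbers $\theta_1,\dots,\theta_s$ with $\sum_l\theta_l<1$, put

$$p(z)=1-\sum_{l=1}^s\theta_lz^l,\qquad\kappa_0=\frac{1-\sum_l(2l+1)\theta_l}{(1-\sum_l\theta_l)^2}.$$

**Corollary 3.8.** Let Assumption 3.2 hold with $F$ monotone. Let $\beta_k\to0$ and $\sum_k\beta_k=\infty$. Algorithm 1 with (3.6) converges strongly to $P_{VIP(F,C)}(a)$ in each of the following cases.

(i) $\theta_{k,l}=\theta_l\in\mathbb R$, the polynomial $p$ has no zero in $|z|\le1$, and

$$\tau L<\inf_{|z|=1,\ z\ne1}2\operatorname{Re}\frac1{(1-z)p(z)}.$$

(ii) The coefficients $\theta_{k,l}\in[0,\theta_l]$ are arbitrary, $\sum_l(2l+1)\theta_l<1$, and $\tau L<\kappa_0$.

*Proof.* In both cases $p$ has no zero in the closed unit disc, and $\pi_*:=1/p(1)>0$. Write $1/p(z)=\sum_{j\ge0}\lambda_jz^j$ and

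$$R(z):=\frac{1/p(z)-\pi_*}{1-z}=\sum_{j\ge0}R_jz^j,\qquad R_j=-\sum_{l>j}\lambda_l. \tag{3.7}$$

The coefficients $R_j$ decay geometrically, and $R_0=1-\pi_*$. Since $R(1)=p'(1)/p(1)^2$, we have $\pi_*+2R(1)=\kappa_0$.

Fix $k\ge2$. The increments $\Delta_n=g_{n,k}-g_{n-1,k}$ vanish for $n<k$ and satisfy

$$\Delta_k=1,\qquad\Delta_{n+1}=\sum_l\theta_{n,l}\Delta_{n+1-l}\quad(n\ge k).$$

In (i), $\Delta_{k+j}=\lambda_j$. Thus $A$ has short memory, with $\pi_k=\pi_*$ and $g_{n,k}-\pi_k=R_{n-k}$ for $k\ge2$. On sequences with $c_1=0$, the form $Q/\pi_*$ is a Toeplitz form with symbol

$$\pi_*+2\operatorname{Re}R(z)=2\operatorname{Re}\frac1{(1-z)p(z)}\qquad(|z|=1,\ z\ne1).$$

Parseval's identity gives $\kappa(A)>\tau L$.

In (ii), induction gives $0\le\Delta_{k+j}\le\lambda_j$. Hence $1\le\pi_k\le\pi_*$ and $0\le\pi_k-g_{n,k}\le-R_{n-k}$, so $A$ has short memory. The function $t(2-t)$ decreases for $t\ge1$, and $2|c_nc_k|\le c_n^2+c_k^2$. Therefore

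$$Q(c)\ge\pi_*\Big(2-\pi_*+2\sum_{j\ge1}R_j\Big)\sum_nc_n^2=\pi_*\kappa_0\sum_nc_n^2\ge\kappa_0\sum_n\pi_nc_n^2.$$

In both cases $\inf_k\pi_k>0$, and Theorem 3.6(a) applies. ∎

Condition (i) is a frequency-domain test of the kind used in control theory and in [24]. For $s=1$, part (ii) allows every sequence of inertial coefficients in $[0,\theta]$, provided that

$$\theta<\frac13,\qquad\tau L<\frac{1-3\theta}{(1-\theta)^2}.$$

Combining Lemma 3.3 with [11, (18)] leads to the same inequality, but for weak convergence and nondecreasing coefficients.

We now show that (1.4) is sharp at every value of $\tau L\in(0,1)$.

**Theorem 3.9.** Let $\tau,L>0$ and $0<\kappa<\tau L<1$. There exist

- a solvable problem (1.1) in $\mathbb R^2$ with $F$ affine, monotone and $L$-Lipschitz continuous,
- a regular mean matrix $A$ with short memory, $\inf_k\pi_k>0$ and $\kappa(A)\ge\kappa$,
- a point $a=x_1$ and a number $\varepsilon\in(0,1)$,

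such that the sequence generated by Algorithm 1 with $\beta_k=\varepsilon/k$ does not converge.

*Proof.* We prescribe a divergent orbit and then construct a matrix that produces it. Put $\mu=\tau L$. All $O$-constants depend only on $\mu$, and $\varepsilon$ is taken sufficiently small.

*Step 1: the problem.* Identify $\mathbb R^2$ with $\mathbb C$. Let $C=\{0\}$ and $\tau F(x)=\mathrm i\mu x-1$. Then $S(x)$ is the projection of $x+1$ onto $\{w:\langle\mathbf n,w\rangle\le0\}$, where $\mathbf n=1+(1-\mathrm i\mu)x$. For $\zeta=-(2-\mu+\mathrm i\mu)/2$, direct calculation gives

$$\begin{aligned}x=\zeta:&\quad x+1=\tfrac\mu2(1-\mathrm i),&&\mathbf n=\tfrac{\mu(1-\mu)}2(1+\mathrm i),\\x=\mathrm i\zeta:&\quad x+1=(1-\mathrm i)+\tfrac\mu2(1+\mathrm i),&&\mathbf n=\big(1-\tfrac{\mu(1-\mu)}2\big)(1-\mathrm i).\end{aligned}$$

Near the origin, $x+1=\mathbf n+\mathrm i\mu x$ and $\mathbf n=1+O(|x|)$. Consequently,

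$$S(\zeta)=\zeta+1,\qquad S(\mathrm i\zeta)=\mathrm i\zeta+\mathrm i,\qquad S(x)=\mathrm i\mu\operatorname{Re}x+O(|x|^2)\ \text{ as }x\to0. \tag{3.8}$$

*Step 2: the orbit.* Let $a=x_1=\varepsilon(1+(1+\mu)\mathrm i)$. For $n\ge2$, define $x_n=\beta_{n-1}a+(1-\beta_{n-1})S(v_n)$, where

$$v_2=a,\quad v_3=x_2,\qquad v_{3j+1}=\mathrm i\zeta,\quad v_{3j+2}=\zeta,\quad v_{3j+3}=a\qquad(j\ge1).$$

This sequence diverges, because $x_{3j+1}\to\mathrm i(\zeta+1)$ and $x_{3j+2}\to\zeta+1\ne0$.

Put $d_1=x_1$ and $d_n=x_n-v_n$. By (3.8), $x_3=O(\varepsilon^2)$ and, for $j\ge1$,

$$\begin{gathered}d_2,\ d_{3j+3}=-\varepsilon(1+\mathrm i)+O(\varepsilon^2),\qquad d_3=-\mathrm i\mu\varepsilon+O(\varepsilon^2),\\d_{3j+1}=\mathrm i+O(\varepsilon),\qquad d_{3j+2}=1+O(\varepsilon).\end{gathered} \tag{3.9}$$

Set $\pi_1=\pi_2=\pi_{3j}=1$, and write $z_n=\sum_{k\le n}\pi_kd_k$. Determine the real numbers $\pi_{3j+1},\pi_{3j+2}$ successively by requiring $z_{3j+2}=a$. We have $z_3=x_3$, and $a-z_{3j}=-d_{3j}$ for $j\ge2$. By (3.9), $\pi_4=(1+\mu)\varepsilon+O(\varepsilon^2)$, and the other weights just determined equal $\varepsilon+O(\varepsilon^2)$.

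Thus the $\pi_n$ are bounded, $\inf_n\pi_n>0$ and $z_n=O(\varepsilon)$. Moreover, $v_n=z_{n-1}$ when $n=2$ or $n$ is a multiple of $3$.

*Step 3: the matrix.* List the indices $4,5,7,8,10,11,\dots$ as $n_1<n_2<\cdots$. Choose signs $\sigma_l$ so that

$$\sigma_lv_{n_l}=\zeta\,\mathrm i^l,\qquad\sigma_ld_{n_l}=\mathrm i^l+O(\varepsilon).$$

Let $(b_1,b_2,b_3)=(3\mu/4,\ 1-\mu/2,\ \mu/4)$, so that $\sum_{r=1}^3b_r\mathrm i^{-r}=\zeta$. For $l\ge4$, it follows that

$$v_{n_l}-z_{n_l-1}=\sum_{r=1}^3\sigma_l\sigma_{l-r}b_r\,d_{n_{l-r}}+O(\varepsilon).$$

By (3.9), the error is a real combination of $d_{n_{l-1}}$ and $d_{n_{l-2}}$ with coefficients $O(\varepsilon)$. For $l\le3$, expand $v_{n_l}-z_{n_l-1}$ in the real basis $d_2,d_3$. We obtain bounded real numbers $H_{n,k}$ such that

$$v_n=z_{n-1}+\sum_{k<n}H_{n,k}d_k\qquad(n\ge2).$$

The only entries that may be nonzero are $H_{n_l,2}$ and $H_{n_l,3}$ for $l\le3$, and

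$$H_{n_l,n_{l-r}}=\sigma_l\sigma_{l-r}b_r+O(\varepsilon)\qquad(l\ge4,\ 1\le r\le3).$$

Define $g_{n,n}=1$ and $g_{n,k}=\pi_k+H_{n,k}$ for $k<n$. This is the Green matrix of a mean matrix $A$. It has short memory, because $H$ is bounded and banded and $\inf_k\pi_k>0$. By construction, $x_n=\sum_kg_{n,k}d_k$. Thus (2.2) gives $\overline x_{n-1}=v_n$, and $\{x_n\}$ is the sequence generated by Algorithm 1.

*Step 4: the margin.* Let $c$ be finitely supported in $\{n>7\}$, and put $e_l=\sigma_lc_{n_l}$. Then

$$Q(c)\ge\sum_jc_{3j}^2+\varepsilon\Big(2\sum_le_l^2+2\sum_{l\ge4}\sum_{r=1}^3b_re_le_{l-r}-O(\varepsilon)\sum_le_l^2\Big).$$

The Toeplitz form in parentheses has symbol

$$2+2\sum_{r=1}^3b_r\cos r\phi=\mu+2\cos^2\phi\,(2-\mu+\mu\cos\phi)\ge\mu.$$

By Parseval's identity, $Q(c)\ge(\mu-O(\varepsilon))\sum_n\pi_nc_n^2$. Hence $\kappa(A)>\kappa$ for small $\varepsilon$.

*Step 5: regularity.* Let $\xi_n\to0$ be a real sequence, and put $w_n=\overline\xi_{n-1}$. By Young's inequality, there is a constant $K$ such that

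$$2w_n(\xi_n-w_n)+(2-\kappa)(\xi_n-w_n)^2\le K\xi_n^2-\tfrac\kappa2w_n^2.$$

Thus $\{\xi_n\}$ satisfies (2.6) for large $n$, with $\gamma_n=|\xi_n|+1/n$ and $t_n=K|\xi_n|$. Lemma 2.5 gives $w_n\to0$, so $A$ is regular. ∎

Finally, the constant $1$ in the restriction $\sum_l(2l+1)\theta_l<1$ of Corollary 3.8(ii) cannot be increased, however small the step-size.

**Proposition 3.10.** Let $\tau,L>0$, and let $\theta_{k,l}=\theta_l\ge0$ with $\sum_l\theta_l<1<\sum_l(2l+1)\theta_l$. There are a linear monotone $L$-Lipschitz operator on $C=\mathbb R^2$ and a number $b>0$ with the following property. If $a=x_1\ne0$ and $\sup_k\beta_k\le b$, then the sequence generated by Algorithm 1 with (3.6) is unbounded.

*Proof.* On $\mathbb C$, let $\tau F(x)=\mathrm itx$ with $0<t\le\tau L$. Then $S(x)=\sigma x$, where $\sigma=1-\mathrm it-t^2$. The polynomial

$$\chi(z)=1-\sigma+\sigma(1-z)p(z)$$

has a zero $z_t\ne1$ with $z_t\to1$ as $t\downarrow0$. In the notation of (3.7),

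$$\operatorname{Re}\Big(\frac{\pi_*}{1-z_t}+R(z_t)\Big)=\operatorname{Re}\frac{\sigma}{\sigma-1}=\frac{t^2}{1+t^2}>0.$$

If $|z_t|\ge1$, the left side is at most $\pi_*/2+\operatorname{Re}R(z_t)$, which tends to $\kappa_0/2<0$. We may therefore fix $t$ with $0<|z_t|<1$.

By homogeneity, take $a=x_1=1$, and suppose that $\{x_k\}$ is bounded. For $|z|<1$, define

$$Y(z)=\sum_{k\ge1}(x_{k+1}-1)z^k,\qquad\Phi(z)=\sum_{k\ge1}\beta_k(1-\sigma\overline x_k)z^k.$$

Rule (3.6) gives $\sum_{k\ge1}(\overline x_k-1)z^k=(1-(1-z)p(z))Y(z)$. The iteration then yields

$$\chi(z)Y(z)=\Phi(z)-\frac{(1-\sigma)z}{1-z}. \tag{3.10}$$

Choose $\rho\in(|z_t|,1)$ so that $\chi$ has no zero on $|z|=\rho$, and let $\|\cdot\|_\rho$ be the $L^2$ norm on that circle. By (3.10) and Parseval's identity,

$$\|Y\|_\rho\le K(1+\|\Phi\|_\rho),\qquad\|\Phi\|_\rho\le Kb(1+\|Y\|_\rho),$$

with $K$ independent of $b$ and $\{\beta_k\}$. Hence $\|\Phi\|_\rho=O(b)$ as $b\to0$, and so $\Phi(z_t)=O(b)$. But (3.10) gives $\Phi(z_t)=(1-\sigma)z_t/(1-z_t)$, a fixed nonzero number. This is impossible for small $b$. ∎

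## 4. Conclusions

For solvable monotone Lipschitz problems, Halpern's mean subgradient extragradient method remains strongly convergent with signed weights of short memory. It suffices that $\beta_k\to0$, $\sum_k\pi_{k+1}\beta_k=\infty$ and $\tau L<\min\{1,\kappa(A)\}$, and this step-size bound is sharp over that class of matrices. For averaging matrices, we characterized the H-concentrating property and replaced it by a weaker condition. We have not settled the endpoint $\tau L=\kappa(A)$, the best step-size for each individual matrix, or the case of signed matrices without short memory.

## References

[1] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Mat. Metody 12 (1976), 747–756.

[2] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318–335.

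[3] R. Kraikaew, S. Saejung, Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces, J. Optim. Theory Appl. 163 (2014), 399–412.

[4] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[5] W.R. Mann, Mean value methods in iteration, Proc. Amer. Math. Soc. 4 (1953), 506–510.

[6] P.L. Combettes, T. Pennanen, Generalized Mann iterates for constructing fixed points in Hilbert spaces, J. Math. Anal. Appl. 275 (2002), 521–536.

[7] C. Jaipranop, S. Saejung, On the strong convergence of sequences of Halpern type in Hilbert spaces, Optimization 67 (2018), 1895–1922.

[8] A. Buakird, N. Nimana, N. Petrot, P. Promsinchai, A Halpern's mean subgradient extragradient method for solving variational inequalities, Nonlinear Convex Anal. Optim. 1 (2022), 177–191.

[9] P.L. Combettes, L.E. Glaudin, Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, SIAM J. Optim. 27 (2017), 2356–2380.

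[10] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.

[11] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii–Mann iterations, arXiv:2210.03791.

[12] D.V. Thong, D.V. Hieu, Modified subgradient extragradient method for variational inequality problems, Numer. Algorithms 79 (2018), 597–610.

[13] Y. Shehu, X.-H. Li, Q.-L. Dong, An efficient projection-type method for monotone variational inequalities in Hilbert spaces, Numer. Algorithms 84 (2020), 365–388.

[14] M. Marques Alves, J.E. Navarro Caballero, M. Geremia, R.T. Marcavillaca, A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities, arXiv:2407.03485.

[15] J. Epperlein, F. Wirth, Moving-average iteration of linear maps, arXiv:2609.21442.

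[16] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[17] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.

[18] G.H. Hardy, Divergent Series, Clarendon Press, Oxford, 1949.

[19] H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms, SIAM J. Optim. 28 (2018), 849–874.

[20] J.C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Rational Mech. Anal. 45 (1972), 321–351.

[21] P.L. Combettes, T. Pennanen, Proximal methods for cohypomonotone operators, SIAM J. Control Optim. 43 (2004), 731–742.

[22] P.E. Maingé, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, Comput. Math. Appl. 59 (2010), 74–79.

[23] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, V. Cevher, Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems, International Conference on Learning Representations, 2022.

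[24] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57–95.
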